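# ProbeSEG: Near-Optimal Panoptic Segmentation via Pixel-wise Cross-Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A panoptic segmentation divides an image into disjoint labelled segments and is scored by panoptic quality (PQ). The RankSEG framework shows that pixel-wise cross-entropy, followed by a suitable decoder, can optimize IoU and Dice directly. Its guarantees restrict the dependence between labels, treat one class at a time, and do not cover object instances. We give an approximation scheme without these three restrictions. For an image with $d$ pixels, we relabel the ground truth using $O(\log^2 d)$ possible labels per pixel. The cross-entropy minimizer for these labels can be decoded in $O(d\log^2 d)$ time into a non-overlapping segmentation. Its expected image-level PQ is within $\varepsilon$ of the best achievable with an IoU margin $\gamma$. The label dependence, the number of objects and their sizes are arbitrary. The only condition is that segments fill a fixed fraction of a cube that nearly contains them. The same decoder runs in $O(d)$ time from $\widetilde O((\varepsilon\gamma)^{-2})$ sampled segmentations, and this sample size is optimal up to a logarithm. Without the geometric condition, we prove that the problem is NP-hard even for independent labels. The results are theoretical, and the constants in the running times are large.

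## 1 Introduction

Panoptic segmentation assigns pixels to classes and separates the objects within each class. Its standard metric, PQ, matches predicted and true segments whose intersection over union (IoU) exceeds $1/2$ (Kirillov et al., 2019).

Several methods turn this task into pixel classification, by transforming or colouring the instance labels (Jin et al., 2016; Kulikov et al., 2018) or by using location and size as categories (X. Wang et al., 2020). Others train with a smoothed PQ (Abbas and Swoboda, 2021) or merge sampled predictions (Smith and Ferrie, 2023). To our knowledge, none has a guarantee relative to the Bayes rule for PQ.

For binary masks, such guarantees exist. RankSEG (Dai and Li, 2023) is consistent for Dice and IoU when labels are conditionally independent. Wang and Dai (2025) accelerate it by a reciprocal moment approximation (RMA) and resolve overlaps between classes greedily. They name panoptic segmentation as a reason to require disjoint masks. They also leave two questions open: whether overlaps can be resolved globally and efficiently, and whether independence can be dropped.

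Existing answers are partial. Wang and Dai (2026) allow a spatially localized covariance, but keep the greedy overlap step. Under arbitrary dependence, the binary Dice rule is computable in polynomial time (Waegeman et al., 2014), and the Jaccard median of a list of sets has an approximation scheme (Chierichetti et al., 2010). For binary IoU, with no shape condition, M. Zhang (2026) gives convex losses with arbitrarily small regret whose decoder searches all $2^d$ masks. The polynomial-time rule in that paper has regret at most $3-2\sqrt2$. None of these guarantees covers disjoint masks for an unknown set of objects.

**Contribution.** We answer both questions up to arbitrarily small tolerances, in the panoptic setting.

- We construct pixel labels for which ordinary cross-entropy leads to near-optimal PQ under arbitrary dependence, provided the segments are compact (Theorem 1).
- We give a linear-time approximation scheme for the global overlap problem with any number of objects (Theorem 2).
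- We show that $\widetilde O((\varepsilon\gamma)^{-2})$ sampled segmentations suffice, whatever the resolution, shapes, and numbers of objects and classes (Theorem 3).
- We prove nearly matching lower bounds on this sample size and on the exponent in the cost of decoding from samples (Theorems 4 and 5).

## 2 Background

Let $\Omega$ be a cubic grid of $d$ pixels in a fixed dimension $n$. Each of the $C$ classes is a *thing* class or a *stuff* class. A *segment* is a nonempty subset of $\Omega$ with a class. A *segmentation* is a family of disjoint segments with at most one segment in each stuff class. Pixels may be left unassigned, both in the truth and in a prediction.

We condition throughout on the input image and write $\mathcal Y$ for the random true segmentation. Population bounds follow by averaging over images. Running times count arithmetic operations and evaluations of the functions defining the metric.

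### 2.1 Panoptic quality and its variations

Identify sets with their indicators. For $f,g\in[0,1]^\Omega$, put $f(S)=\sum_{j\in S}f(j)$, $|f|=f(\Omega)$, and

$$
J(f,g)=\frac{\sum_j\min\{f(j),g(j)\}}{\sum_j\max\{f(j),g(j)\}},\qquad\text{so that}\qquad J(S,f)=\frac{f(S)}{|S|+|f|-f(S)}.
$$

The Jaccard distance $1-J$ satisfies the triangle inequality. If $J(S,f)>1/2$, then $f(S)>\max(|S|,|f|)/2$. In particular, at most one segment of a segmentation has IoU above $1/2$ with a given $f$.

Let $J(\mathcal S,G)$ be the largest IoU between $G$ and a segment of $\mathcal S$ of the same class, or zero if there is none. Fix nondecreasing credit functions $\phi_c:\mathbb R\to[0,1]$. They vanish on $(-\infty,0]$ for stuff and on $(-\infty,1/2]$ for things. Fix also weights $w_c(\mathcal Y)\in[0,1]$. For a *margin* $u\ge0$, define

$$
Q_u(\mathcal S,\mathcal Y)=\frac1C\sum_{c=1}^C\frac{2w_c(\mathcal Y)}{k_c+N_c}\sum_{G\in\mathcal Y\text{ of class }c}\phi_c\big(J(\mathcal S,G)-u\big)\in[0,1]. \tag{1}
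$$

Here $k_c$ and $N_c$ count the predicted and true segments of class $c$, and a class with $N_c=0$ contributes zero. Write

$$
R_u(\mathcal S)=\mathbb E\,Q_u(\mathcal S,\mathcal Y),\qquad R_u^*=\max_{\mathcal S}R_u(\mathcal S).
$$

With $u=0$, this covers the following image-level metrics, where $z\in[0,1]$.

- PQ has $\phi_c(z)=z\,\mathbb 1(z>1/2)$.
- Recognition quality has $\phi_c(z)=\mathbb 1(z>1/2)$.
- Mean IoU and mean Dice have only stuff classes, with $\phi_c(z)=z$ and $\phi_c(z)=2z/(1+z)$, respectively.

The choice $w_c=1$ averages over all classes. If $1/w_c$ is the number of classes in $\mathcal Y$, then $CQ_0$ averages over the classes present, and one applies our results with accuracy $\varepsilon/C$.

We score our prediction by the true metric $R_0$ and compare it with $R_\gamma^*$. For mean IoU and mean Dice, $R_\gamma^*\ge R_0^*-2\gamma$. For PQ, the gap is at most $\gamma$ plus the score that the Bayes rule earns from matches with IoU in $(1/2,1/2+\gamma]$.

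**Definition (compactness).** Fix $\rho\ge1$ and $\gamma\in(0,1/2)$, and put $\xi=\gamma/8$. A segment $G$ is *compact* if some axis-parallel cube of at most $\rho|G|$ pixels contains all but at most $\xi|G|$ pixels of $G$. The expected weighted share of noncompact segments is

$$
\beta=\mathbb E\,\frac1C\sum_{c:N_c>0}w_c(\mathcal Y)\,\frac{\#\{\text{noncompact segments of class }c\}}{N_c}.
$$

Let $\beta_{\rm th}$ be the same sum restricted to thing classes.

A compact segment may have any size, be disconnected, or have a rough boundary. Every segment covering a $1/\rho$ fraction of the image is compact. Predicted segments, including those defining $R_\gamma^*$, need not be compact.

### 2.2 RankSEG and reciprocal moment approximation

Let $G$ be a random nonempty mask with probability map $f$. For IoU, the RMA of Wang and Dai (2025) replaces $\mathbb EJ(S,G)$ by $J(S,f)$. With $I=|G\cap S|$ and $O=|G\setminus S|$,

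$$
J(S,G)-J(S,f)=\frac{(I-\mathbb EI)-J(S,G)(O-\mathbb EO)}{|S|+\mathbb EO}.
$$

The denominator is at least $|f|$. Hence

$$
\mathbb E|J(S,G)-J(S,f)|\le\frac{\sqrt{\operatorname{Var}I}+\sqrt{\operatorname{Var}O}}{|f|}. \tag{2}
$$

For large masks, independence makes this error small. Under dependence it can be of constant order. Instances cause a further difficulty, which no decoder of class probabilities can overcome.

**Example.** Two adjacent foreground pixels form one object in one image and two objects in another. The class probabilities are identical. A prediction with positive PQ on the first image puts both pixels in one segment, and therefore has PQ zero on the second.

## 3 ProbeSEG

We refine the classes until each refined class contains at most one object and the error (2) is small on average. Throughout, $\alpha$ is a sufficiently small absolute constant times the target accuracy $\varepsilon$, and

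$$
\Lambda=(2n/\alpha)^n\rho .
$$

### 3.1 Relabelling by random probes

Let $W$ be the least power of two that is at least the side of $\Omega$. Translate $\Omega$ by a uniform vector in $\{0,\dots,W-1\}^n$, placing it inside $\{0,\dots,2W-1\}^n$. Halve this cube repeatedly, cycling through the coordinates. We call the nodes of the resulting binary tree *boxes*. A box of height $\ell$ has $2^\ell$ pixels, including padding, and the root has at most $4^nd$. All maps are zero on the padding.

For a segment $G$, take the least power of two that is at least $(n/\alpha)(\rho|G|)^{1/n}$, capped at $2W$. The *home* $B_G$ is a cubic box of this side containing the most pixels of $G$. Thus $|B_G|\le\Lambda|G|$. Call $G$ *housed* if $|G\setminus B_G|\le\xi|G|$.

A compact segment is housed with probability at least $1-\alpha$. Indeed, unless its home is the root, the grid of this side splits its witnessing cube with probability at most $\alpha/n$ in each coordinate.

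Next draw $q$ uniformly from $\{1,\dots,q_0\}$, where $q_0=\lceil(8\Lambda^2/(\xi^2\alpha))^4\rceil$. In every cubic box, draw $q$ independent uniform pixels, called *probes*. The tree and probes are drawn once, before training, and are shared by all images. A housed segment $G\in\mathcal Y$ of class $c$ receives two descriptors.

- Its *group* is $(c,B_G,N,w)$. Here $N$ is $N_c$ rounded up to a power of $1+\alpha$, and $w$ is $w_c(\mathcal Y)$ rounded down to a multiple of $\alpha$.
- Its *signature* is the $q$-bit string recording which probes of $B_G$ lie in $G$.

If the signature is nonzero, the pair of descriptors is the *type* $t$ of $G$, and every pixel of $G\cap B_G$ is labelled $t$. All other pixels are labelled $0$.

Let $p_j(t)$ be the probability that pixel $j$ has label $t$. A pixel classifier supplies probability vectors $\widehat p_j$ over $0$ and the types whose home contains $j$. Its excess cross-entropy is $\mathcal E=\sum_j\mathrm{KL}(p_j\|\widehat p_j)$.

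**Theorem 1 (Cross-entropy suffices).** *Fix $\varepsilon,\gamma\in(0,1/2)$, $\rho\ge1$ and $C$. Each pixel has $O(\log^2d)$ possible labels. There are a decoder running in $O(d\log^2d)$ time and a constant $\zeta>0$, independent of $d$, with the following property. For every distribution of $\mathcal Y$ and every estimate $\widehat p$, the decoded segmentation satisfies*

$$
\mathbb E R_0(\widehat{\mathcal S})\ \ge\ R_\gamma^*-\varepsilon-2\beta-\mathbb P\big(\|\widehat p-p\|_\infty>\zeta\big). \tag{3}
$$

*The last probability is at most $\mathbb E\mathcal E/(2\zeta^2)$. Expectations are over the relabelling and any randomness in $\widehat p$.*

The decoding time is linear in the size of the classifier's output. The proof, in Appendix B, uses the probes twice. Disjoint objects cannot contain the same probe, so they have different types. Conditioning on the signature also removes most pixel correlations, which makes RMA accurate. This second step is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), in the variance form of Barak et al. (2011).

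### 3.2 Global resolution of overlaps

A *template* $t$ consists of a class $c_t$, a count $N_t\ge1$, a weight $w_t\in[0,1]$, a probability $\pi_t$, and a nonzero map $f_t\in[0,1]^\Omega$. A family of templates is a *system of order $m$* if:

- **(T1)** Each $\pi_t\in[1/m,1]$, and $\sum_t\pi_tf_t(j)\le1$ for every pixel $j$.
- **(T2)** Within each class, $N_t$ takes at most $m$ values and $\sum_t\pi_t/N_t\le2$. For stuff, $N_t=1$.
- **(T3)** Each $f_t$ is given on a set $B_t$, vanishes outside it, and satisfies $|B_t|\le2\Lambda|f_t|$. For things, $B_t$ is a box.

Its RMA objective is

$$
\Psi_u(\mathcal S)=\frac1C\sum_t\frac{2w_t\pi_t}{k_{c_t}+N_t}\,\phi_{c_t}\big(J(\mathcal S,f_t)-u\big)\le4. \tag{4}
$$

**Theorem 2 (Linear-time overlap resolution).** *Given a system of order $m$ and $u\ge0$, one can compute a segmentation with*

$$
\Psi_u(\widehat{\mathcal S})\ge\max_{\mathcal S}\Psi_{u+2\xi}(\mathcal S)-12\alpha
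$$

*in time $d\,H^{O(H)}$, where $H=(m\Lambda C/(\alpha\xi))^{O(1)}$. If all maps are binary, one may take $H=(\Lambda+C)(m/(\alpha\xi))^{O(1)}$.*

The algorithm, in Appendix A, is a dynamic program on the tree of boxes. It uses the shifted grids of geometric packing (Hochbaum and Maass, 1985; Chan, 2003) and rounded states in the tradition of Ibarra and Kim (1975). Packing algorithms select among given shapes, whereas here the masks themselves must be chosen, pixel by pixel. We show that after a small trimming of the templates, each box needs to pass only boundedly many numbers to its parent.

Algorithm 1 is the decoder of Theorem 1. Its constant $m$ is specified in Appendix B.

> **Algorithm 1: ProbeSEG**
>
> **Input:** Estimated label probabilities $\widehat p$. **Output:** A segmentation $\widehat{\mathcal S}$.
>
> 1. For each type, compute $\widehat\pi_t=\max_j\widehat p_j(t)$. Delete the types with $\widehat\pi_t<1/m$.
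> 2. For each class $c$ and count $N$, delete the remaining types of that class and count if their sum $\sum_t\widehat\pi_t/N$ is below $2/m$.
> 3. Make each surviving type a template, with the entries of its group, probability $\widehat\pi_t$ and map $\widehat f_t(j)=\widehat p_j(t)/\widehat\pi_t$.
> 4. If (T1)–(T3) hold, apply Theorem 2 with $u=3\xi$. Otherwise return the empty segmentation.

### 3.3 Decoding from samples

If we can sample from the conditional distribution, no relabelling or retraining is needed. For independent copies $\mathcal Y_1,\dots,\mathcal Y_m$ of $\mathcal Y$, let $\widehat R_u(\mathcal S)=m^{-1}\sum_iQ_u(\mathcal S,\mathcal Y_i)$.

**Theorem 3 (Constantly many samples).** *Let $\varepsilon,\gamma\in(0,1/2)$. There is a sample size $m=O\big((\varepsilon\gamma)^{-2}\log(1/(\varepsilon\gamma))\big)$, with an absolute implied constant, such that the following hold for every distribution of $\mathcal Y$.*

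*(a) We have $\mathbb E\max_{\mathcal S}\{\widehat R_\gamma(\mathcal S)-R_0(\mathcal S)\}\le\varepsilon$. Hence a maximizer of $\widehat R_\gamma$ has expected score at least $R_\gamma^*-\varepsilon$.*

*(b) For any $\rho\ge1$, one can compute from the samples a segmentation with*

$$
\mathbb ER_0(\widehat{\mathcal S})\ge R_\gamma^*-\varepsilon-2\beta_{\rm th}
$$

*in time $d\,H^{O(H)}$, where $H=(\rho+C)(\varepsilon\gamma)^{-O(1)}$.*

Part (a) has no geometric condition, and part (b) has none on stuff. For any fixed number of classes, non-overlapping mean IoU and mean Dice can therefore be optimized to within $\varepsilon$ of $R_0^*$ in $O(d)$ time, under any dependence. This includes the independent model of Wang and Dai (2025), where samples are drawn directly from the probability map.

## 4 Lower bounds

In this section $w_c=1$. The proofs are in Appendix D.

**Theorem 4 (Sample size).** *There is an absolute constant $c_0>0$ such that the following holds for $0<\varepsilon,\gamma\le c_0$. For recognition quality, any rule that guarantees $\mathbb ER_0(\widehat{\mathcal S})\ge R_\gamma^*-\varepsilon$ on all grids needs $\Omega((\varepsilon\gamma)^{-2})$ samples. The same holds for PQ when $\gamma\le c_0\varepsilon$. Both bounds hold even if $\mathcal Y$ is always a single compact segment, with $\rho=2^{n+1}$.*

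Letting $\gamma\to0$ shows that without a margin, no sample size independent of the resolution suffices for PQ.

For the next result, recall the randomized Gap-ETH hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017). It asserts that, for some $a>0$, no randomized algorithm running in time $O(2^{aM})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which at most $(1-a)M$ clauses can be satisfied.

**Theorem 5 (Hardness under independence).** *There are constants $\varepsilon_0,\gamma_0>0$ with the following property. Consider PQ when the pixels choose their segments independently, with probabilities in $\{0,1/2,1\}$ given as input.*

*(a) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm guarantees $\mathbb ER_0(\widehat{\mathcal S})\ge R_{\gamma_0}^*-\varepsilon_0$, even for one thing class.*

*(b) Under randomized Gap-ETH, the guarantee of Theorem 3(b) at $(\varepsilon_0,\gamma_0)$ cannot be achieved in time $2^{o(\rho+C)}d^{O(1)}$. This remains true under either restriction $C=1$ or $\rho=1$.*

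At fixed accuracy, Theorem 3(b) takes time $d\,2^{O((\rho+C)\log(\rho+C))}$. Its exponent is thus optimal up to a logarithm under this hypothesis.

## 5 Conclusion

Pixel-wise cross-entropy and plug-in decoding extend to panoptic segmentation under arbitrary label dependence. Compact shapes make the overlap problem tractable, while independent labels alone do not.

Two limitations remain. First, the constants are far too large for direct use, and we report no experiments. In Theorem 1, the label alphabet is exponential and the decoding constant doubly exponential in a polynomial of the parameters. Second, the cost grows quickly for long thin objects. Theorem 5 shows that this is unavoidable for general shapes, but leaves open special families such as convex objects.

## Appendix A. Proof of Theorem 2

Put $\delta=\xi/(8\Lambda)$ and $\eta=\min(\alpha,\xi/4)$. A set *crosses* a box if it meets both the box and its complement. By (T1), $\sum_tf_t\le m$ pointwise.

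**Step 1: cores.** The *core* of a stuff template is $U_t=\{j:f_t(j)\ge\delta\}$. The core $U_t$ of a thing template consists of the pixels $j\in B_t$ such that

$$
f_t(B)\ge\delta|B|\quad\text{for every box }B\text{ with }j\in B\subseteq B_t.
$$

The maximal boxes violating this inequality are disjoint, as in a Calderón–Zygmund decomposition. For both kinds of template, therefore,

$$
f_t(\Omega\setminus U_t)\le\delta|B_t|\le\xi|f_t|/4. \tag{5}
$$

Suppose a thing core $U_t$ crosses $B$. Boxes are nested or disjoint, so $B\subset B_t$ and hence $f_t(B)\ge\delta|B|$. Thus at most $K=m/\delta$ thing cores cross any box. Likewise, at most $K$ cores contain any pixel.

**Step 2: slots.** For a thing template $a$, let $\mathcal N(a)$ be the set of templates $t$ of its class with $J(f_a,f_t)>2\xi$. This relation is symmetric and reflexive. If $t\in\mathcal N(a)$, then $U_t$ meets $U_a$, since otherwise (5) would give $J(f_a,f_t)\le\xi/2$.

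Every $t\in\mathcal N(a)$ puts mass greater than $2\xi|f_a|$ on the support of $f_a$. Therefore

$$
|\mathcal N(a)|\le\frac{m\,|\operatorname{supp}f_a|}{2\xi|f_a|}\le\Delta,
$$

where $\Delta=m\Lambda/\xi$ in general and $\Delta=m/\xi$ for binary maps.

A *slot* is a thing template or a stuff class. A thing slot $a$ has *region* $D_a=\bigcup_{t\in\mathcal N(a)}U_t$. A stuff slot has region $\Omega$, and $\mathcal N(a)$ is the set of all its templates. By (T2), there are at most $2m\le\Delta$ of these.

If a thing region crosses a box, then one of its cores does. Otherwise each core would lie on one side, and all would lie on the same side because they meet $U_a$. Hence at most $L=K\Delta+C$ regions cross any box. Also, at most $L$ regions contain any pixel.

An *assignment* sends each pixel to a slot whose region contains it, or leaves it unassigned. Let $S_a$ be the set sent to slot $a$. The nonempty sets $S_a$ form a segmentation.

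**Step 3: the dynamic program.** For an assignment of the pixels in a box $B$, define

$$
s_a=|S_a|,\qquad y_{a,t}=f_t(S_a\cap U_t)\quad(t\in\mathcal N(a)).
$$

Let $[z]_t$ equal $z$ if $z\ge\alpha\pi_t$, and zero otherwise. A slot with $D_a\subseteq B$ is *closed*, and earns the credits

$$
v_{a,t}=\left[w_t\pi_t\,\phi_{c_t}\!\left(\frac{y_{a,t}}{s_a+|f_t|-y_{a,t}}-u\right)\right]_t,\qquad t\in\mathcal N(a).
$$

The *record* of the assignment contains:

- the numbers $s_a$ and $y_{a,t}$ for the slots whose regions cross $B$;
- for each class $c$, the number $k_c$ of its nonempty closed slots;
- for each class $c$ and count $N$, the total credit $V_{c,N}$ earned by closed slots from templates of that class and count.

There are at most $H_0=L(\Delta+1)+C(m+1)$ entries. The record of a box is determined by the records of its children: add the entries and evaluate the newly closed slots.

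At a leaf, store the records of all assignments. At a box of height $\ell\ge1$, combine all pairs of stored records from its children. Call two records equivalent if each pair of corresponding entries is either both zero or in the same interval between consecutive powers of $1+\eta/(2\ell^2)$. Keep one record from each equivalence class, with its exact entries and pointers to its children.

At the root, return the assignment with the largest value of

$$
\frac1C\sum_{c,N}\frac{2V_{c,N}}{k_c+N}. \tag{6}
$$

Each template gives credit to at most one segment, and $y_{a,t}\le f_t(S_a)$. So (6) is at most $\Psi_u$ of the returned segmentation.

**Step 4: accuracy.** Let $\mathcal S^*$ maximize $\Psi_{u+2\xi}$, and discard its segments that earn nothing. Place each stuff segment in its class slot. Place each thing segment $S$ in a slot $a$ of its class with $J(S,f_a)>1/2+2\xi$. These slots are distinct. By the triangle inequality, every template from which $S$ earns credit lies in $\mathcal N(a)$.

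The *reference assignment* sends $S\cap D_a$ to $a$. Define its records as above, but with the credits

$$
v^*_{a,t}=\big[w_t\pi_t\,\phi_{c_t}(J(S,f_t)-u-2\xi)\big]_t,
$$

and zero credit for unused slots.

Put $\eta_\ell=\sum_{i=1}^\ell\eta/(2i^2)<\eta$. We claim that every box of height $\ell$ stores a record with two properties:

- its entries $y$ and $V$ are at least $e^{-\eta_\ell}$ times the reference entries;
- its entries $s$ and $k$ are at most $e^{\eta_\ell}$ times the reference entries.

At a leaf, use the reference assignment. At an internal box, combine the two records given by induction. Addition preserves the bounds, and a slot that is empty in the reference stays empty. When a slot holding $S$ closes, we have $y_{a,t}\ge e^{-\eta}f_t(S\cap U_t)$ and $s_a\le e^\eta|S|$. By (5),

$$
\frac{2y_{a,t}}{s_a+|f_t|}\ge\frac{2f_t(S)}{|S|+|f_t|}-2\eta-\frac\xi2\ge\frac{2f_t(S)}{|S|+|f_t|}-\xi .
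$$

The map $z\mapsto z/(2-z)$ converts these Dice values to IoU values. It is increasing and 2-Lipschitz on $[0,1]$, so $v_{a,t}\ge v^*_{a,t}$. This also covers slots that close at a leaf. Passing to the retained equivalent record costs a factor of at most $e^{\eta/(2\ell^2)}$, which proves the claim.

By (T2), the truncations $[\cdot]_t$ cost at most $4\alpha$ in total. Some root record therefore has value at least

$$
e^{-2\eta}\Psi_{u+2\xi}(\mathcal S^*)-4\alpha\ge\Psi_{u+2\xi}(\mathcal S^*)-12\alpha .
$$

**Step 5: running time.** Let $H=H_0/\eta$. At height $\ell\ge1$, every nonzero entry lies in $[\min(\delta,\alpha/m),\Delta2^\ell]$. Each entry thus has $(H\ell)^{O(1)}$ possible intervals, and a box costs $(H\ell)^{O(H)}$ operations. Since $\ell^r\le(2r)^r2^{\ell/2}$ for $r\ge1$, the total is

$$
\sum_{\ell\ge1}4^nd\,2^{-\ell}(H\ell)^{O(H)}=d\,H^{O(H)}.
$$

It remains to account for preprocessing. Since $\sum_t|B_t|\le2\Lambda md$, the cores are found in $dH^{O(1)}$ time. Pairs of intersecting thing cores are listed pixel by pixel, and duplicates are removed by radix sort. The IoU of a pair is computed by scanning the smaller box $B_t$. That box is scanned at most $K$ times, because each partner with a box containing $B_t$ has mass at least $\delta|B_t|$ in it. Finally, the first and last pixels of a region in tree order determine when it closes. All of this takes $dH^{O(1)}$ time. ∎

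## Appendix B. Proof of Theorem 1

A pixel lies in $O(\log d)$ cubic boxes, and there are $O(\log d)$ rounded counts. The other parts of a type have boundedly many values. This gives the alphabet size. The running time then follows from Theorem 2.

Write $(c_t,B_t,N_t,w_t)$ for the group of type $t$. At most one segment of $\mathcal Y$ has type $t$, because all segments of that type contain a common probe. Let $\pi_t$ be the probability that the type occurs. If $\pi_t>0$, let $G$ be its segment, conditional on occurrence, and let $f_t$ be the probability map of $G\cap B_t$. Then

$$
p_j(t)=\pi_tf_t(j),\qquad \pi_t=\max_jp_j(t),\qquad \sum_{t:c_t=c}\frac{\pi_t}{N_t}\le1 . \tag{7}
$$

The maximum is attained at the common probe. Moreover, both $|G\cap B_t|$ and $|f_t|$ are at least $(1-\xi)|B_t|/\Lambda$.

**Step 1: pinning.** Define

$$
\sigma_t^2=\max_{A\subseteq B_t}\frac{\operatorname{Var}(|A\cap G|\mid t)}{|B_t|^2}.
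$$

We show that for each class $c$,

$$
\mathbb E\sum_{t:c_t=c}\frac{\pi_t}{N_t}\sigma_t\le q_0^{-1/4}. \tag{8}
$$

Fix the tree. For a group $g=(c,B,N,w)$, give each set $G$ the mass

$$
\mu_g(G)=\mathbb P(G\text{ is a housed segment of }\mathcal Y\text{ with group }g)/N .
$$

These masses do not depend on the probes, and they sum to at most one over all groups of class $c$. The signature of a type $t$ in group $g$ has mass $\pi_t/N_t$. Conditioning $\mu_g$ on that signature gives the law of the segment of type $t$.

It therefore suffices to bound the mean of $\sigma$ when $G$ is drawn from one normalized $\mu_g$. Here $\sigma$ is defined by the same formula for every signature, including zero. Put $Y_j=\mathbb 1(j\in G)$. Let $\mathcal F_i$ be generated by the first $i$ probes in an infinite independent sequence, together with their bits. Let $j,j'$ be independent uniform pixels of $B$, and put $\nu_i=\mathbb E\operatorname{Var}(Y_j\mid\mathcal F_i)\le1/4$.

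The next probe is distributed as $j'$. The law of total variance and Cauchy–Schwarz, applied for fixed $j,j'$, give

$$
\nu_i-\nu_{i+1}=\mathbb E\operatorname{Var}\big(\mathbb E[Y_j\mid\mathcal F_i,Y_{j'}]\mid\mathcal F_i\big)\ge4\,\mathbb E\operatorname{Cov}(Y_j,Y_{j'}\mid\mathcal F_i)^2 .
$$

Summing over $i=1,\dots,q_0$ yields $\mathbb E\operatorname{Cov}(Y_j,Y_{j'}\mid\mathcal F_q)^2\le1/(16q_0)$. Now $\sigma^2$ is at most the average of $|\operatorname{Cov}(Y_j,Y_{j'}\mid\mathcal F_q)|$ over $j,j'$. Hence $\mathbb E\sigma^4\le1/(16q_0)$, and (8) follows from Jensen's inequality.

**Step 2: RMA for the refined classes.** Fix a segmentation $\mathcal S$ and a type $t$. By (2), every $S\in\mathcal S$ satisfies

$$
\mathbb E\big[\,|J(S,G\cap B_t)-J(S,f_t)|\ \big|\ t\big]\le4\Lambda\sigma_t .
$$

If $|S\cap B_t|<\xi|B_t|/(2\Lambda)$, both IoU values are below $\xi$. By disjointness, there are at most $2\Lambda/\xi$ other segments. Markov's inequality and $J(G,G\cap B_t)\ge1-\xi$ now give

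$$
\mathbb P\big(|J(\mathcal S,G)-J(\mathcal S,f_t)|>2\xi\mid t\big)\le8\Lambda^2\sigma_t/\xi^2. \tag{9}
$$

Define two errors, which depend on the relabelling but not on $\mathcal S$:

$$
e_1=\frac2C\sum_t\frac{\pi_t}{N_t}\frac{8\Lambda^2\sigma_t}{\xi^2},\qquad
e_2=\frac2C\,\mathbb E_{\mathcal Y}\sum_{G\in\mathcal Y\text{ without a type}}\frac{w_{c(G)}(\mathcal Y)}{N_{c(G)}} .
$$

By (8), $\mathbb Ee_1\le2\alpha$. A housed segment has zero signature with probability at most $q_0^{-1}\sum_{q\ge1}(1-1/(2\Lambda))^q\le2\Lambda/q_0\le\alpha$. A compact segment is unhoused with probability at most $\alpha$. Thus $\mathbb Ee_2\le2\beta+4\alpha$.

Let $\Psi_u$ denote the sum (4) over all types, using the true $\pi_t$ and $f_t$. Rounding the count and weight lowers each coefficient $2w_c/(k_c+N_c)$ by an amount between $0$ and $4\alpha/N_c$. So (9) gives, for every $\mathcal S$,

$$
R_0(\mathcal S)\ge\Psi_{2\xi}(\mathcal S)-e_1,\qquad
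\Psi_{6\xi}(\mathcal S)\ge R_{8\xi}(\mathcal S)-e_1-e_2-4\alpha. \tag{10}
$$

**Step 3: estimation error.** Put $\zeta=\min(\alpha,\xi)/(4m\Lambda)$, with $m$ chosen in Step 4. Suppose that $\|\widehat p-p\|_\infty\le\zeta$. By (7), $|\widehat\pi_t-\pi_t|\le\zeta$ for every type. For a type with $\widehat\pi_t\ge1/m$, it follows that

$$
|\widehat\pi_t-\pi_t|\le\alpha\widehat\pi_t/4,\qquad
\|\widehat f_t-f_t\|_1\le2m\zeta|B_t|\le\xi|f_t|. \tag{11}
$$

Hence $J(f_t,\widehat f_t)\ge1-\xi$ and $|\widehat f_t|\ge(1-\xi)^2|B_t|/\Lambda$, which gives (T3). Also $\widehat\pi_t\le2\pi_t$, so (7) and the second deletion give (T2). Condition (T1) holds because each $\widehat p_j$ is a probability vector. Write $\widehat\Psi_u$ for the objective of the resulting system.

**Step 4: the deletions cost little.** Let $\mathcal S^*$ attain $R_\gamma^*$. Consider the sum for one class in $C\Psi_{6\xi}(\mathcal S^*)$. Suppose $\mathcal S^*$ has $k\ge1$ segments of that class, since otherwise the sum is zero.

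Types with $N_t<\alpha k$ contribute at most $\sum_t2\pi_t/k\le2\alpha$, by (7).

Types with $N_t>k/\alpha$ are things. A segment $S$ earns from such a type only if $f_t(S)>|S|/2$. Since $\sum_t\pi_tf_t\le1$, the probabilities of these types sum to at most $2$ for each $S$. They contribute at most $k\cdot2\cdot2\alpha/k=4\alpha$.

The interval $[\alpha k,k/\alpha]$ contains at most $A_1=O(\alpha^{-1}\log(1/\alpha))$ rounded counts. If $S$ earns from $t$, then $J(S,f_t)>\xi$, and so

$$
|S\cap B_t|>\xi|S|,\qquad \xi|S|<|B_t|<2\Lambda|S|/\xi .
$$

There are $O(\log(\Lambda/\xi))$ possible side lengths, with fewer than $1/\xi$ such boxes for each. Thus $S$ earns from at most $A_2$ types with counts in this interval, where $A_2$ is independent of $d$ and $m$.

A type removed by the first deletion has $\pi_t\le2/m$. Within the interval, that deletion costs at most $kA_2(2/m)(2/k)=4A_2/m$. By (11), the second deletion costs at most $8/m$ per count, or $8A_1/m$ in total. Choose $m=\lceil(A_1+A_2)/\alpha\rceil$. All deleted types together then contribute at most $18\alpha$ to $\Psi_{6\xi}(\mathcal S^*)$.

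**Step 5: conclusion.** Combining (10), (11), Theorem 2 and Step 4 gives

$$
\begin{aligned}
R_0(\widehat{\mathcal S})
&\ge\widehat\Psi_{3\xi}(\widehat{\mathcal S})-e_1-O(\alpha)\\
&\ge\widehat\Psi_{5\xi}(\mathcal S^*)-e_1-O(\alpha)\\
&\ge\Psi_{6\xi}(\mathcal S^*)-e_1-O(\alpha)\\
&\ge R_\gamma^*-2e_1-e_2-O(\alpha),
\end{aligned}
$$

with absolute implied constants. When $\|\widehat p-p\|_\infty>\zeta$, the regret is at most one. Taking expectations proves (3). Finally, Pinsker's inequality gives $2\|\widehat p-p\|_\infty^2\le\mathcal E$, and Markov's inequality bounds the last term. ∎

## Appendix C. Proof of Theorem 3

**Part (a).** The maximum of an average over classes is at most the average of the maxima, so we may take $C=1$. With $m$ further independent samples, the quantity to be bounded is at most

$$
\mathbb E\max_{\mathcal S}\frac1m\sum_{i=1}^m\big\{Q_\gamma(\mathcal S,\mathcal Y_i)-Q_0(\mathcal S,\mathcal Y_{m+i})\big\}. \tag{12}
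$$

Fix the $2m$ samples and swap each pair independently with probability $1/2$. Let $\tau_i=1$ if sample $i$ ends in the first half, and $\tau_i=-1$ otherwise. Write $N_i$ and $w_i$ for its count and weight.

The empty prediction contributes zero. For a prediction with $k\ge1$ segments, uniqueness of matches gives

$$
Q_u(\mathcal S,\mathcal Y_i)=\frac1k\sum_{S\in\mathcal S}\frac{2w_ik}{k+N_i}\,h_{u,i}(S),\qquad h_{u,i}(S)=\max_{G\in\mathcal Y_i}\phi(J(S,G)-u),
$$

where an empty maximum is zero.

*Rounding the counts.* Let $b_i$ be $k/(k+N_i)$ rounded down to a multiple of $1/m$. Each $b_i$ is monotone in $k$, so the vector $b$ takes at most $2m^2+1$ values. Fix one value, let $k_b$ be the least $k$ producing it, and retain only the samples with $b_i>0$. These satisfy $N_i\le mk_b$. They therefore contain at most $2m^2k_b$ segments in total.

*Coding one segment.* We give each $S$ a code $h(S)\in[0,1]^{2m}$ such that $h_{\gamma,i}(S)\le h_i(S)\le h_{0,i}(S)$ for all retained $i$. If all the lower bounds vanish, use the zero code. Otherwise choose a retained segment $G_0$ with $\phi(J(S,G_0)-\gamma)>0$, called the *anchor*. Different segments of $\mathcal S$ have different anchors.

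For stuff, let $\mathcal G$ be the set of all retained segments. For things, let it consist of those with $J(G,G_0)>\gamma$. By the triangle inequality, $\mathcal G$ contains every retained $G$ with $\phi(J(S,G))>0$. Also $\sum_{G\in\mathcal Y_i}J(G,G_0)\le1$ by disjointness, so $|\mathcal G|\le2m/\gamma$.

Under a uniformly random ordering of pixels, two sets have the same first pixel with probability equal to their IoU (Broder, 1997). Hence $J(S,G)=\langle\Phi(S),\Phi(G)\rangle$ for suitable unit vectors. We now use a perceptron covering argument, as in T. Zhang (2002).

Start from $v=0$. While some $G\in\mathcal G$ has $|\langle\Phi(S)-v,\Phi(G)\rangle|>\gamma/2$, add $\pm(\gamma/2)\Phi(G)$ to $v$, with the sign of this inner product. Each step reduces $\|\Phi(S)-v\|^2$ by more than $\gamma^2/4$, so there are at most $4/\gamma^2$ steps. The code

$$
h_i(S)=\max_{G\in\mathcal G\cap\mathcal Y_i}\phi\big(\langle v,\Phi(G)\rangle-\gamma/2\big)
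$$

has the required bounds. Each anchor has at most $M=(1+4m/\gamma)^{4/\gamma^2}$ codes. These do not depend on the swaps.

*Averaging over segments.* The expression maximized in (12) is at most $2/m+T(\mathcal S)$, where

$$
T(\mathcal S)=\frac1k\sum_{S\in\mathcal S}Z(b,h(S)),\qquad Z(b,h)=\frac2m\sum_{i=1}^{2m}\tau_iw_ib_ih_i ,
$$

and $T(\emptyset)=0$. Each $Z(b,h)$ is a sum of $m$ independent symmetric terms bounded by $2/m$. Thus $\mathbb Ee^{\lambda Z}\le e^{2\lambda^2/m}$ for $\lambda>0$. Convexity, distinctness of anchors and $k\ge k_b$ give

$$
e^{\lambda T(\mathcal S)}\le1+\frac1{k_b}\sum_{(\text{anchor},\,h)}e^{\lambda Z(b,h)}.
$$

The factor $1/k_b$ cancels the dependence on the number of objects. Summing over $b$,

$$
\mathbb E\exp\big(\lambda\max_{\mathcal S}T(\mathcal S)\big)\le1+(2m^2+1)\,2m^2M\,e^{2\lambda^2/m}.
$$

Taking logarithms and optimizing $\lambda$ bounds (12) by $O\big(\sqrt{\log(m/\gamma)/(\gamma^2m)}\big)$. This proves (a).

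**Part (b).** Choose $m$ so that (a) holds with accuracy $\alpha$ and margin $\gamma/2=4\xi$. Draw the tree of Section 3.1. Each housed sampled thing segment $G$ gives a template with map $\mathbb 1_{G\cap B_G}$ and box $B_G$. Each sampled stuff segment gives a template with map $\mathbb 1_G$ and $B_t=G$. Every template has probability $1/m$ and the count and weight of its sample. These templates form a system of order $m$ with binary maps.

Apply Theorem 2 with $u=5\xi$. If $\mathcal S^*$ attains $R_\gamma^*$, then

$$
\widehat R_{4\xi}(\widehat{\mathcal S})\ge\Psi_{5\xi}(\widehat{\mathcal S})\ge\Psi_{7\xi}(\mathcal S^*)-12\alpha\ge\widehat R_{8\xi}(\mathcal S^*)-12\alpha-e,
$$

where $e$ is the contribution of the unhoused thing segments. We have $\mathbb Ee\le2\beta_{\rm th}+2\alpha$. Taking expectations and using (a) gives $\mathbb ER_0(\widehat{\mathcal S})\ge R_\gamma^*-15\alpha-2\beta_{\rm th}$. ∎

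## Appendix D. Proofs of the lower bounds

### D.1 Proof of Theorem 4

We use Assouad's method. Let $D=\lfloor(33\gamma)^{-2}\rfloor$ and $\theta=8\varepsilon\le1/4$. Take disjoint pixel sets $E=\{0,1,2\}^D$ and $A$ with $|A|=|E|/3$, placed in the smallest cubic grid that holds them. For $a\in\{1,\dots,D\}$ and $r\in\{0,1,2\}$, put

$$
E_{a,r}=\{y\in E:y_a=r\},\qquad G_{a,r}=A\cup E_{a,r}.
$$

Each $G_{a,r}$ is half of $A\cup E$, so it is compact with $\rho=2^{n+1}$. For any $S$,

$$
2|S\cup G_{a,r}|\big(J(S,G_{a,r})-\tfrac12\big)=3|S\cap G_{a,r}|-|S|-|G_{a,r}|\le3|S\cap E_{a,r}|-|S\cap E|, \tag{13}
$$

with equality if $A\subseteq S\subseteq A\cup E$. The right side sums to zero over $r$. So for each $a$, the set $S$ fails to match at least one $G_{a,r}$.

For $z\in\{0,1,2\}^D$, let $P_z$ be the law of $G_{a,r}$ when $a$ is uniform, $r=z_a$ has probability $(1-2\theta)/3$, and each other value of $r$ has probability $(1+\theta)/3$.

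*A good prediction exists.* Let $h$ be a mode of $\Gamma\sim\mathrm{Bin}(D-1,1/3)$. Chebyshev's inequality gives $\mathbb P(\Gamma=h)\ge1/(4\sqrt D)$. Put

$$
S_z=A\cup\{y\in E:\#\{a:y_a=z_a\}\le h\}.
$$

For $S=S_z$ and $r\ne z_a$, the right side of (13) equals $|E|\,\mathbb P(\Gamma=h)/3$. Hence $J(S_z,G_{a,r})\ge1/2+1/(32\sqrt D)>1/2+\gamma$. For recognition quality, this gives $R_\gamma^*\ge2(1+\theta)/3$.

*It cannot be learned from few samples.* A prediction with $k\ne1$ segments scores at most $2/3$. In that case choose $\widehat z$ arbitrarily. If $k=1$, let $\widehat z_a$ be a value of $r$ that the segment fails to match. Conditional on $a$, its score is at most $2(1+\theta)/3-\theta\,\mathbb 1(\widehat z_a\ne z_a)$. In both cases,

$$
R_0(\widehat{\mathcal S})\le\frac{2(1+\theta)}3-\frac{2\theta}{3D}\,\#\{a:\widehat z_a\ne z_a\}. \tag{14}
$$

If $z$ and $z'$ differ in one coordinate, then

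$$
\mathrm{KL}(P_z\|P_{z'})=\frac\theta D\log\frac{1+\theta}{1-2\theta}\le\frac{6\theta^2}D .
$$

For $m\le D/(48\theta^2)$, the laws of $m$ samples are therefore within total variation $1/4$. With $z$ uniform, each $\widehat z_a$ is correct with probability at most $(1+2/4)/3=1/2$. By (14), the expected regret is at least $\theta/3>\varepsilon$ for some $z$.

*The case of PQ.* Now $R_\gamma^*\ge(1+\theta)/3$. For fixed $r$, the $D$ functions $3\,\mathbb 1(y_a=r)-1$ are orthogonal under the uniform law on $E$, and have squared norm $2$. Bessel's inequality and (13) show that, for every $S$, the mean of $(J(S,G_{a,r})-1/2)_+$ under $P_z$ is $O(D^{-1/2})=O(\gamma)$.

Since $2k/(k+1)\le2$, the expected PQ of any prediction is at most half its expected recognition quality plus $O(\gamma)$. By (14), the expected regret is at least $\theta/6-O(\gamma)$ for some $z$. This exceeds $\varepsilon$ when $\gamma\le c_0\varepsilon$. ∎

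### D.2 Proof of Theorem 5

We use the following consequence of Papadimitriou and Yannakakis (1991) and Arora et al. (1998). There are constants $D\ge3$ and $c_1>0$ such that approximating the independence number $\kappa$ of a $v$-vertex graph of maximum degree at most $D$ within $c_1v$ is NP-hard. The reduction from gap 3-SAT has linear size. So randomized Gap-ETH excludes time $2^{o(v)}$.

*Construction.* Fix a large constant $b$ divisible by $8$. Each vertex $i$ has a segment $G_i$, which always contains $b/8$ private pixels. Each edge has a block of $b$ pixels, each of which independently joins either endpoint with probability $1/2$. Add blocks until every vertex has $D$ of them. A pixel of an added block independently joins its vertex with probability $1/2$ and is otherwise unassigned. The grid has $d=O(v)$ pixels. First let all segments belong to one thing class.

Let $f_i$ be the probability map of $G_i$. If $S$ contains $xb$ pixels from the $D$ blocks of $i$, then

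$$
J(S,f_i)\le g(x):=\frac{1+4x}{1+4D+4x}.
$$

Equality holds for $S=\operatorname{supp}f_i$, where $x=D$. Note that $g(D-1/2)<1/2<g(D)$. By (2) and independence,

$$
\mathbb E|J(S,G_i)-J(S,f_i)|=O(b^{-1/2}), \tag{15}
$$

where constants from now on depend only on $D$.

*From independent sets to predictions.* Put $F(s)=2s/(s+v)$. The supports belonging to a maximum independent set are disjoint. Predicting them and using (15) gives, for $\gamma_0\le(g(D)-1/2)/2$,

$$
R_{\gamma_0}^*\ge g(D)F(\kappa)-\gamma_0-O(b^{-1/2}). \tag{16}
$$

*From predictions to independent sets.* Let $\mathcal S$ have $k$ segments. Call a pair $(S,i)$ with $S\in\mathcal S$ *good* if $J(S,f_i)>g(D-1/2)$. Then $S$ contains more than $(D-1/2)b$ pixels from the blocks of $i$, and hence more than half of each block. Also

$$
|S|<|f_i|/g(D-1/2)\le(D+1)b .
$$

A segment that is good for two vertices would have more than $(2D-2)b\ge(D+1)b$ pixels, which is impossible. Two disjoint segments cannot be good for equal or adjacent vertices, since both would contain more than half of one block. The vertices in good pairs therefore form an independent set $I$ with $|I|\le k$. It is computable in polynomial time.

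By (15), a good pair earns expected credit at most $g(D)+O(b^{-1/2})$. By Markov's inequality, any other pair earns $O(b^{-1/2})$. Positive credit requires more than half of $S$ to lie in $\operatorname{supp}f_i$. Each pixel lies in at most two supports, so at most $3k$ pairs can earn credit. Consequently,

$$
R_0(\mathcal S)\le g(D)F(|I|)+O(b^{-1/2}). \tag{17}
$$

*Conclusion.* We have $F'\ge1/(2v)$ on $[0,v]$. By (16) and (17), an algorithm with expected regret at most $\varepsilon_0$ gives

$$
\mathbb E(\kappa-|I|)=O(\varepsilon_0+\gamma_0+b^{-1/2})\,v .
$$

Choose the constants so that this is at most $c_1v/3$. Then $|I|\ge\kappa-c_1v$ with probability at least $2/3$, which proves (a).

Every segment is compact with $\rho=d=O(v)$, so $\beta_{\rm th}=0$ and (b) follows for $C=1$. For $\rho=1$, make each vertex its own stuff class. Then $C=v$ and again $\beta_{\rm th}=0$. The same argument gives (16) and (17) with $F(s)=s/v$, which completes the proof. ∎
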